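# The Exact Sample Size of Bayesian Variable Selection under Quasi-sparseness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quasi-sparse regression, a few coefficients exceed a relevance threshold and the others are small but non-zero. Disjunct support priors identify the relevant variables when the number of covariates $d$ is fixed. We determine how many samples $n$ are needed when $d$ grows, optimizing over all priors that are chosen without reference to the covariates. Besides correct selection, we ask only that the posterior stay within bounded Kullback–Leibler divergence of the truth.

For Gaussian covariates with condition number at most $\kappa$, there is an explicit critical value $\kappa_*$. Below it, a sample size of order $\log d$ suffices. Above it, there is a sharp threshold at $n/d=(\kappa-\kappa_*)/(\kappa-1)$: a spike and slab prior succeeds above the threshold, and every prior fails below it. We also find the smallest worst-case posterior error for a single coefficient, which is positive whenever $n/d<1$. The barrier is not a lack of information, since priors that depend on the covariates succeed with polynomially fewer samples.

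## 1 Introduction

When no regression coefficient is exactly zero, variable selection has to mean finding the coefficients that are large enough to matter. Andrade and Fukumizu (2019) call variable $j$ relevant if $|\beta_j|>\delta$, and give the spike and the slab disjunct supports that meet at $\pm\delta$. They prove that the Bayes factor for the true model grows exponentially in $n$ when $d$ is fixed.

Their method is also intended for $d>n$. In that regime the small coefficients cannot be estimated, and together they can confound the large ones. If a posterior then selects the wrong variables, the usual response is to design a better prior. Here we determine exactly how much this can achieve.

Suppose that the background of small coefficients has Euclidean norm at most $R$, and that every $|\beta_j|$ is at distance at least $\gamma$ from $\delta$. Put

$$
\kappa_*=\Big(\frac{\gamma}{R}+\sqrt{1+\frac{\gamma^2}{R^2}}\Big)^2,\qquad \alpha_*=\frac{\kappa-\kappa_*}{\kappa-1}. \tag{1}
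$$

For $\kappa<\kappa_*$, a prior exists that succeeds with $O(\log d)$ samples. For $\kappa>\kappa_*$, the best prior needs $(\alpha_*+o(1))d$ samples. The lower bound assumes no independence, exchangeability, log-concavity or smoothness of the prior.

The lower bound rests on a symmetry. A coefficient vector can fit the background by moving in the direction of the true background, or by overfitting in an unrelated direction. We show that, after a suitable conditioning, these two directions form a uniformly random orthonormal pair. No prior can therefore favor the correct one.

Section 2 reviews earlier work, and Section 3 defines the model and the optimal prior. Section 4 proves the matching upper and lower bounds. Section 5 shows that the barrier disappears for priors that depend on the design, and Section 6 concludes. Supporting lemmas are proved in the appendices.

## 2 Related work

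High-dimensional selection consistency is known for several priors when the truth is sparse or very nearly so (Johnson and Rossell, 2012; Narisetty and He, 2014; Castillo et al., 2015). Here the background has non-vanishing norm. Three lines of work are closest to ours.

- **Priors that ignore the design.** Robins and Ritov (1997) and Ritov et al. (2014) show that such priors can fail where frequentist estimators succeed. Their examples include stratified sampling and the partial linear model. The idea that ignoring the covariate distribution can defeat every prior is theirs. We establish this for the normal linear model and find the exact threshold.
- **Confounding caused by shrinkage.** Hahn et al. (2018) describe how regularizing the control variables biases a treatment effect. Linero (2021) computes this bias for Gaussian priors when $d/n$ converges. Those results leave open whether another prior could remove the bias. We show that, in the worst case, none improves on a diffuse Gaussian prior.
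- **Frequentist estimation with dense coefficients.** Kong and Valiant (2018) use polynomial approximation to estimate the explained variance from $o(d)$ samples. Chen et al. (2024) estimate single coefficients consistently with unknown covariance and $d$ proportional to $n$. Lu (2026) finds the minimax rate for $d/n>1$, which is polynomial in $n$. In the same regime, the posteriors studied here have an error that does not tend to zero.

Sums of a sparse and a Gaussian vector were used as priors by Zhou et al. (2013). The lava estimator of Chernozhukov et al. (2017) is a frequentist counterpart. Our contribution concerning this construction is its optimality among all priors.

## 3 Model and proposed prior

We observe $y=X\beta+\epsilon$, where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, $d\ge2$, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf e_j$ for the unit vectors.

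Fix $\kappa>1$, $R>0$, $0<\gamma<\delta$ and an integer $s\ge1$. For $\alpha\ge0$ define

$$
\kappa_\alpha=1+(\kappa-1)(1-\alpha)_+,\qquad \rho(\alpha)=\frac R2\big(\kappa_\alpha^{1/2}-\kappa_\alpha^{-1/2}\big). \tag{2}
$$

Fix any $B\ge1+\delta+R+\rho(0)$. The parameter space $\Theta$ consists of all $\theta=(\beta,\sigma,\Sigma)$ with

$$
\kappa^{-1}I\preceq\Sigma\preceq I,\qquad B^{-1}\le\sigma\le B,\qquad \|\beta\|\le B,\qquad \min_{|A|\le s}\|\beta_{A^c}\|\le R .
$$

Let $\Theta_\gamma$ be the subset on which $\big||\beta_j|-\delta\big|\ge\gamma$ for all $j$. The constants $c,C>0$ may change from line to line. They never depend on $n$, $d$, $\theta$ or the prior.

A model records the relevant variables and their signs:

$$
z_j(\beta)=\operatorname{sign}(\beta_j)\,\mathbb 1\{|\beta_j|>\delta\}.
$$

We write $(b,\omega)$ for the coefficient vector and noise level under the prior and posterior. The likelihood is proportional to $\phi_\omega(y-Xb)$, where

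$$
\phi_\omega(v)=\omega^{-n}\exp\big(-\|v\|^2/(2\omega^2)\big).
$$

A prior $\Pi$ on $(b,\omega)$ is **design-free** if it does not depend on the data or on $\Sigma$. It may depend on $n$, $d$ and all the constants above, and it may be improper as long as the posterior is proper. A joint prior that makes $(b,\omega)$ independent of $\Sigma$ gives the same posterior as a design-free prior. Conditioning any prior on the different values of $z(b)$ gives priors with disjunct supports.

We require the posterior to stay in a set

$$
\mathcal K_M=\{(b,\omega):\|b\|\le M,\ M^{-1}\le\omega\le M\},
$$

where the constant $M\ge1$ may be arbitrarily large. This amounts to bounding the Kullback–Leibler divergence per observation,

$$
\log\frac\omega\sigma+\frac{\sigma^2+(b-\beta)^T\Sigma(b-\beta)}{2\omega^2}-\frac12,
$$

by an arbitrary constant. It is much weaker than consistency, and it holds automatically for priors supported on the parameter space.

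**The proposed prior.** Set $\omega=1$ and $b=a+w$, with $a$ and $w$ independent. To draw $a$, choose a set $E$ of $q$ coordinates uniformly, and draw $a$ uniformly from the ball of radius $B'=B+\rho(0)$ in those coordinates. Draw $w\sim N(0,\tau^2I/d)$. Thus $q$ coordinates receive a slab, and the others receive a Gaussian spike with variance of order $1/d$.

## 4 Asymptotic posterior probabilities and Bayes factors

Theorem 1 bounds the error of the proposed prior, and Theorem 2 shows that no design-free prior does better. Theorem 3 gives the threshold for variable selection.

**Theorem 1.** *Let $\alpha\ge0$ and $r>\rho(\alpha)$. There are constants $c,C,M$ such that, whenever $n\ge\max(\alpha d,C\log d)$, the proposed prior with suitable $q$ and $\tau$ satisfies*

$$
\inf_{\theta\in\Theta}\mathbb E_\theta\,\Pi\big(\|b-\beta\|_\infty\le r,\ \mathcal K_M\mid y,X\big)\ge1-Ce^{-cn}.
$$

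*Proof.* We may assume that $n$ is large. There are three cases.

1. If $\alpha=0$, take $\tau=0$ and let $q$ be the minimum of $d$ and a large constant.
2. If $\alpha>0$ and $n\ge C_0d$ for a large constant $C_0$, take $\tau=0$ and $q=d$.
3. If $\alpha>0$ and $\alpha d\le n<C_0d$, let $\tau$ and $q$ be large constants.

The constant $C_0$ is fixed by case 2. In case 3 we then choose $\tau$, and afterwards $q$ and a small number $\eta$.

Put

$$
W=(I+\tau^2XX^T/d)^{-1},\qquad f(a)=\tfrac1n(y-Xa)^TW(y-Xa),\qquad \tilde\Sigma=\tfrac1n\mathbb E[X^TWX].
$$

After integrating out $w$, the likelihood of $a$ is proportional to $e^{-nf(a)/2}$. Moreover, $\mathbb Ef(a)$ equals a constant in $[0,B^2]$ plus

$$
Q(a)=(\beta-a)^T\tilde\Sigma(\beta-a).
$$

In case 3, choose $0<\alpha'<\min(\alpha,1)$ with $\rho(\alpha')<r$. By Lemma 1 in Appendix A, we can choose $\tau$ so that $c_0I\preceq\tilde\Sigma\preceq I$ for some $c_0>0$, and $\tilde\Sigma$ has condition number at most $\kappa_{\alpha'}$. In cases 1 and 2, $\tilde\Sigma=\Sigma$, and these bounds hold with $\alpha'=0$.

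**Concentration of the sparse part.** With probability at least $1-Ce^{-cn}$,

$$
|f(a)-\mathbb Ef(a)|\le\eta\quad\text{for all $(q+1)$-sparse $a$ with }\|a\|\le B'+1. \tag{3}
$$

For $\tau=0$, this follows from the usual bound for Gaussian sample covariance matrices and a union bound over supports, since $n\ge Cq\log(ed/q)$.

In case 3, the quadratic $f$ has $O(d^2)$ coefficients of the form $v^TWv'/n$, where $v,v'$ are columns of $[y,X]$. Regard each as a function of the underlying standard Gaussian matrix. It has bounded second moment, and it is $Cn^{-1/2}$-Lipschitz on the convex set where that matrix has operator norm at most $C\sqrt n$. This set has probability at least $1-e^{-n}$. Gaussian concentration and a union bound give (3).

Let $Q^*$ be the minimum of $Q$ over the support of the prior of $a$. The set $\{Q\le Q^*+\eta\}$ has prior mass at least $\binom dq^{-1}(c\eta)^q\ge e^{-\eta n/2}$. On the event (3), therefore,

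$$
\Pi\big(Q(a)>Q^*+5\eta\mid y,X\big)\le e^{-\eta n/2}.
$$

**Error of a near minimizer.** Suppose that $Q(a)\le Q^*+5\eta$. If $q=d$, then $Q^*=0$ and $\|a-\beta\|^2\le5\kappa\eta$, which suffices.

Otherwise fix $j$, and choose $A$ with $|A|\le s$ and $\|\beta_{A^c}\|\le R$. Put $F=E\cup A\cup\{j\}$. Let $a^F$ minimize $Q$ among vectors supported on $F$, and let $v=\beta-a^F$. Then $(\tilde\Sigma v)_F=0$.

Let $\lambda_\pm$ be the extreme eigenvalues of $\tilde\Sigma$. Since $\|2\tilde\Sigma-(\lambda_++\lambda_-)I\|\le\lambda_+-\lambda_-$, we have $(\lambda_++\lambda_-)\|v_F\|\le(\lambda_+-\lambda_-)\|v\|$. Rearranging gives a form of Wielandt's inequality,

$$
\|v_F\|\le\frac{\lambda_+-\lambda_-}{2\sqrt{\lambda_+\lambda_-}}\|\beta_{F^c}\|\le\rho(\alpha').
$$

In particular, $\|a^F\|\le B'$. Delete the $|F|-q\le s+1$ entries of $a^F$ in $F$ that are smallest in magnitude. The result lies in the support of the prior, so $Q^*\le Q(a^F)+(s+1)B'^2/q$. Hence

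$$
c_0\|a-a^F\|^2\le Q(a)-Q(a^F)\le5\eta+(s+1)B'^2/q. \tag{4}
$$

The right side can be made arbitrarily small, and $|a_j-\beta_j|\le\rho(\alpha')+\|a-a^F\|$. This completes case 1.

**The dense part.** In case 3, the posterior of $w$ given $a$ is normal with covariance at most $\tau^2I/d$. Its mean $\bar w=(\tau^2/d)X^TW(y-Xa)$ satisfies

$$
\bar w_j=\frac{\tau^2n}{4d}\big(f(a-\mathbf e_j)-f(a+\mathbf e_j)\big).
$$

By (3) and $(\tilde\Sigma(\beta-a^F))_j=0$, we get $|\bar w_j|\le\tau^2C_0(\|a-a^F\|+\eta)$. This is arbitrarily small by (4). Also, $\|\bar w\|^2\le\tau^2nf(a)/d\le C$. Finally, $\|w-\bar w\|_\infty\le\eta$ and $\|w-\bar w\|\le2\tau$ with posterior probability at least $1-Ce^{-cn}$. ∎

**Theorem 2.** *Let $0<\alpha<1$, $0<r<\rho(\alpha)$ and $M\ge1$. There is $c>0$ with the following property. Let $n\to\infty$ with $n\le\alpha d$. For every sequence of design-free priors there is a sequence $\theta\in\Theta$ such that, with $P_\theta$-probability tending to one,*

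$$
\Pi\big(|b_1-\beta_1|\le r,\ \mathcal K_M\mid y,X\big)\le e^{-cn}.
$$

Theorems 1 and 2 identify $\rho(n/d)$ as the optimal posterior error, both for one coefficient and in the supremum norm.

*Proof.* We construct two coupled data sets. The construction does not depend on the prior.

**The least favorable covariance.** Put $\mu=(1-\alpha)/\alpha$. Let $J$ be a symmetric $2\times2$ matrix with eigenvalues $\kappa^{-1}$ and $1$, and with $J_{12}<0$. It is determined by $J_{11}\in(\kappa^{-1},1)$, and $J_{12}^2=(1-J_{11})(J_{11}-\kappa^{-1})$. Define $\ell(t,m)\ge1$ by

$$
\ell(t,m)^2=1+(t,R-m)\,J\,(t,R-m)^T .
$$

Completing the square in $m$ gives

$$
\ell(t,m)^2+\mu m^2=\Phi(t)+(J_{22}+\mu)(m-m_t)^2,\qquad m_t=\frac{J_{22}R+J_{12}t}{J_{22}+\mu}, \tag{5}
$$

where $\Phi$ is a strictly convex quadratic. Setting both partial derivatives of the left side to zero shows that $\Phi$ is minimized at

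$$
t_*=\frac{R|J_{12}|}{J_{11}+(\kappa\mu)^{-1}},\qquad\text{and that}\qquad m_{t_*}=\frac{t_*}{\kappa\mu|J_{12}|}>0 .
$$

Let $j_-=\kappa^{-1}+(\kappa\mu)^{-1}$ and $j_+=1+(\kappa\mu)^{-1}$, so that $j_+/j_-=\kappa_\alpha$. Choose $J_{11}$ so that $J_{11}+(\kappa\mu)^{-1}$ is the harmonic mean of $j_-$ and $j_+$. Then

$$
t_*=R\,\frac{j_+-j_-}{2\sqrt{j_+j_-}}=\rho(\alpha).
$$

Fix $0<r_0<\rho(\alpha)$. Then $c_1=-\Phi'(r_0)>0$ and $m_{r_0}>0$. Since $m_t$ is affine and decreasing in $t$, for every $\Delta>0$ and $t'\in\{r_0,r_0+\Delta\}$ we have

$$
\Phi(r_0-\Delta)-\Phi(t')\ge c_1\Delta,\qquad |m_{t'}|\le|m_{r_0-\Delta}|. \tag{6}
$$

**The two data sets.** Let $V\subset\mathbb R^{d-1}$ be spanned by the first $D=\lfloor n/\alpha\rfloor-1$ coordinates, so that $(D-n)/n\to\mu$. Draw the following independently:

- a uniform unit vector $u\in V$;
- a standard Gaussian $n\times(d-1)$ matrix $G$;
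- vectors $x,\xi\in\mathbb R^n$ whose pairs $(x_i,\xi_i)$ are independent $N(0,J)$;
- a noise vector $\epsilon\sim N(0,I_n)$.

With $H=G(I-uu^T)$, put

$$
X^\pm=[\pm x,\ H+\xi u^T],\qquad \beta^\pm=(\delta\pm r_0,\ Ru),\qquad y^\pm=X^\pm\beta^\pm+\epsilon .
$$

Given $u$, both data sets follow the model with parameters in $\Theta$. Write $b=(b_1,w)$ and define

$$
L(t)=L(t;w,\omega)=\phi_\omega\big(\epsilon+tx+(R-u^Tw)\xi-Hw\big). \tag{7}
$$

The likelihood of data set $\pm$ is $L(r_0\mp(b_1-\delta))$. For $I\subset\mathbb R$ let

$$
N^\pm(I)=\int_{\mathcal K_M\cap\{b_1\in I\}}L\big(r_0\mp(b_1-\delta)\big)\,d\Pi .
$$

Here $\Pi(\mathcal K_M)<\infty$, because the posterior is proper and the likelihood is bounded below on $\mathcal K_M$.

**Comparison.** Take $r_0>r$, and let $I^\pm$ be the closed interval of radius $r$ around $\delta\pm r_0$. If $\mathcal K_M\cap\{b_1\in I^\pm\}$ has prior mass zero for either sign, we are done.

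Otherwise, note that $\Delta=|b_1-\delta|\ge r_0-r$ on both intervals. Lemma 5(a) in Appendix B gives, with probability tending to one,

$$
N^+(I^+)\le e^{-cn}N^-(I^+),\qquad N^-(I^-)\le e^{-cn}N^+(I^-).
$$

Consequently,

$$
\log\frac{N^+(I^+)}{N^+(I^-)}+\log\frac{N^-(I^-)}{N^-(I^+)}\le-2cn .
$$

Both summands have variance $O(n)$ by Lemma 2. The one with the smaller mean is therefore at most $-cn/2$ with probability tending to one. Its exponential bounds the posterior probability in the theorem for the corresponding data set. By Fubini's theorem we may fix a deterministic value of $u$. ∎

Theorem 2 also covers likelihoods raised to a fixed positive power, since this only rescales $\omega$ and reweights the prior. It covers empirical Bayes selection by marginal likelihood among $e^{o(n)}$ priors as well. The selected posterior is at most $e^{o(n)}$ times the posterior under their uniform mixture.

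**Theorem 3.** *Let $\kappa_*,\alpha_*$ be as in (1), fix $\varepsilon>0$, and put*

$$
p_M(\Pi)=\inf_{\theta\in\Theta_\gamma}\mathbb E_\theta\,\Pi\big(z(b)=z(\beta),\ \mathcal K_M\mid y,X\big).
$$

1. *Suppose that $\kappa<\kappa_*$ and $n\ge C\log d$, or that $\kappa\ge\kappa_*$ and $n\ge(\alpha_*+\varepsilon)d$. Then the proposed prior satisfies $p_M(\Pi)\ge1-Ce^{-cn}$ for suitable constants $c,C,M$.*
2. *Suppose that $\kappa>\kappa_*$ and $n\to\infty$ with $n\le(\alpha_*-\varepsilon)d$. Then $\limsup p_M(\Pi)\le1/2$ for every $M$ and every sequence of design-free priors.*

*Proof.* By (1) and (2), $\rho(\alpha)<\gamma$ for $\alpha>\alpha_*$, and $\rho(\alpha)>\gamma$ for $\alpha<\alpha_*$. On $\Theta_\gamma$, the inequality $\|b-\beta\|_\infty<\gamma$ implies $z(b)=z(\beta)$. Part 1 thus follows from Theorem 1.

Part 2 does not follow from Theorem 2, because a posterior could concentrate just on the correct side of $\delta$. We use the same two data sets with $\alpha=\alpha_*-\varepsilon$ and $r_0=\gamma$. With probability tending to one, $R\|u\|_\infty\le\delta-\gamma$, and then both parameters belong to $\Theta_\gamma$.

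Take $I^+=(\delta,\infty)$ and $I^-=(-\infty,\delta]$. Lemma 5(b) gives, with probability tending to one,

$$
N^\pm(I^\pm)\le(1+e^{-cn})\,N^\mp(I^\pm).
$$

Let $p^\pm$ be the posterior probability of the true model intersected with $\mathcal K_M$, for data set $\pm$. With the convention $0/0=0$,

$$
p^\pm\le\frac{N^\pm(I^\pm)}{N^\pm(I^+)+N^\pm(I^-)}\le(1+e^{-cn})\frac{N^\pm(I^\pm)}{N^+(I^+)+N^-(I^-)} .
$$

Hence $\mathbb E(p^++p^-)\le1+o(1)$. Choose the sign with the smaller expectation, and then fix an admissible $u$. ∎

The proof of part 2 involves only the two true models $z=0$ and $z=\mathbf e_1$. Below the threshold, even the Bayes factor between these two models is therefore inconsistent, for all design-free priors on their parameter sets within $\mathcal K_M$. In part 1, the Bayes factor of the true model grows exponentially against every model of prior probability $e^{-o(n)}$.

For example, the values $\kappa=16$, $\gamma=0.3$ and $R=0.4$ are close to those of the high-dimensional simulation of Andrade and Fukumizu (2019), after rescaling the covariates. They give $\kappa_*=4$ and a worst-case threshold of $n=0.8\,d$.

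## 5 Priors that depend on the design

The next proposition shows that the threshold is caused by ignoring the design. It combines two known ideas: the polynomial method of Kong and Valiant (2018) and Chen et al. (2024), and the least favorable priors of Wald (1950).

**Proposition 1.** *Choose $k$ with $(1-\kappa^{-1})^kB\le\gamma/4$. If $Cd^{1-1/k}(\log d)^{1/k}\le n\le d$, there is a prior $\Lambda$ on $\Theta_\gamma$ such that*

$$
\inf_{\theta\in\Theta_\gamma}\mathbb E_\theta\,\Lambda\big(z(b)=z(\beta)\mid y,X\big)\ge1-C\exp(-cn^k/d^{k-1}).
$$

The posterior under $\Lambda$ is the regression posterior for the design-dependent prior $\Lambda(db,d\omega\mid X)$. It is supported on $\mathcal K_B$.

*Proof.* **An estimator.** Form $k$ disjoint batches of size $n_0=\lfloor n/k\rfloor$, indexed by $0,\dots,k-1$, with sample covariances $\hat\Sigma_i$. Put

$$
\hat g_0=X_0^Ty_0/n_0,\qquad \hat g_i=(I-\hat\Sigma_i)\hat g_{i-1},\qquad \hat\beta=\sum_{i<k}\hat g_i .
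$$

The population versions $g_i=(I-\Sigma)^i\Sigma\beta$ sum to $\beta-(I-\Sigma)^k\beta$, which is within $\gamma/4$ of $\beta$.

For fixed $v$, we have $\|X_i\|\le C\sqrt d$ and $\|X_iv\|\le C\sqrt n\|v\|$ with probability at least $1-Ce^{-cn}$. By induction, $\|\hat g_i\|\le C(d/n)^{(i+1)/2}$ with such probability. Furthermore,

$$
\hat g_i-g_i=(I-\Sigma)^i(\hat g_0-g_0)-\sum_{l=1}^i(I-\Sigma)^{i-l}(\hat\Sigma_l-\Sigma)\hat g_{l-1}.
$$

Given the earlier batches, each coordinate of each term is an average of $n_0$ independent centered sub-exponential variables of scale at most $C(d/n)^{(k-1)/2}$. Bernstein's inequality and a union bound give

$$
\sup_{\theta\in\Theta_\gamma}P_\theta\big(z(\hat\beta)\ne z(\beta)\big)\le\varepsilon_n:=C\exp(-cn^k/d^{k-1}).
$$

**A prior.** Consider rules $\pi$ that report a probability vector over models, with loss equal to its squared distance from the indicator of $z(\beta)$. The Bayes rule is the posterior. Denote risk by $\mathcal R(\theta,\pi)$ and Bayes risk by $\mathcal R(\Lambda)$. The estimator above shows that $\mathcal R(\Lambda)\le2\varepsilon_n$ for every $\Lambda$.

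The set $\Theta_\gamma$ is compact, and every risk function is continuous on it. The Bayes risk is thus upper semicontinuous and has a maximizer $\Lambda$. Fix $\theta$, and let $\pi_t$ be the Bayes rule for the mixture of $\Lambda$ and a point mass of weight $t$ at $\theta$. Then

$$
\mathcal R(\Lambda)\ge(1-t)\mathcal R(\Lambda)+t\,\mathcal R(\theta,\pi_t).
$$

As $t\to0$, we have $\pi_t\to\pi_0$ pointwise, so $\mathcal R(\theta,\pi_0)\le2\varepsilon_n$. The expected posterior probability of the wrong models is therefore at most $\sqrt{2\varepsilon_n}$. ∎

## 6 Conclusions

Among design-free priors, the optimal posterior error for a coefficient is $\rho(n/d)$. It is approached by a spike and slab prior whose Gaussian spike has variance of order $1/d$. When the condition number crosses $\kappa_*$, the sample size needed for selection changes from logarithmic to linear in $d$. No change to the spike, the slab or their hyper-priors lowers the threshold, whereas dependence on the design lowers it by a polynomial factor.

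The results concern Gaussian designs, a fixed number of large coefficients, and selection with the correct signs. We have not treated the critical window $n/d\to\alpha_*$. The lower bounds also do not exclude correct selection by a posterior that leaves every set $\mathcal K_M$, that is, one that diverges from the truth in Kullback–Leibler divergence.

## Appendix A: The effective covariance

The following is a standard resolvent calculation; compare Hastie et al. (2022).

**Lemma 1.** *Let $0<\alpha'<\min(\alpha,1)$ and $\alpha d\le n\le C_0d$. For each sufficiently large constant $\tau$ there is $c_0>0$ such that, for large $n$, $c_0I\preceq\tilde\Sigma\preceq I$ and the condition number of $\tilde\Sigma$ is at most $\kappa_{\alpha'}$.*

*Proof.* The upper bound follows from $W\preceq I$. By rotation we may take $\Sigma=\operatorname{diag}(\lambda_j)$. Then $\tilde\Sigma$ is diagonal, by the sign symmetry of the columns $X_j$.

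Define $W_{-j}$ like $W$ but without column $j$. The Sherman–Morrison formula gives

$$
\frac{\tau^2}dX_j^TWX_j=\frac{\zeta_j}{1+\zeta_j},\qquad \zeta_j=\frac{\tau^2}dX_j^TW_{-j}X_j .
$$

We have $|\operatorname{tr}W-\operatorname{tr}W_{-j}|\le1$, so the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}W)\le d$. Given the other columns, $X_j^TW_{-j}X_j$ has mean $\lambda_j\operatorname{tr}W_{-j}$ and variance at most $2n$. With $\chi=(\tau^2/d)\,\mathbb E\operatorname{tr}W$, it follows that

$$
\frac{\tau^2n}d\tilde\Sigma_{jj}=\frac{\lambda_j\chi}{1+\lambda_j\chi}+O(n^{-1/2}). \tag{8}
$$

Sum over $j$, and use $(\tau^2/d)\operatorname{tr}(X^TWX)=n-\operatorname{tr}W$ and $\lambda_j\le1$. This gives

$$
\frac\chi{1+\chi}+\frac\chi{\tau^2}\ge\alpha-O(n^{-1/2}).
$$

Fix $\alpha''$ strictly between $\alpha'$ and $\min(\alpha,1)$. For large $\tau$ and $n$, the last inequality forces $\chi/(1+\chi)\ge\alpha''$. By (8), $\tilde\Sigma$ is then bounded below, and its condition number is at most $(\kappa+\chi)/(1+\chi)+o(1)\le\kappa_{\alpha''}+o(1)$. ∎

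## Appendix B: Comparison of marginal likelihoods

We use the notation of the proof of Theorem 2. Throughout, $(w,\omega)$ satisfies $\|w\|\le M$ and $M^{-1}\le\omega\le M$, and $T$ is a fixed constant. The measures $\nu$ are non-random but may depend arbitrarily on $n$.

For a probability measure $\nu$ and a residual vector $v$ depending on the integration variables, let $\langle\cdot\rangle$ denote averaging with weights $\phi_\omega(v)\,d\nu$. Weighting by $\phi_\omega(v)$ increases the mean of $\log\phi_\omega(v)$. Therefore

$$
\langle\|v\|^2\rangle\le M^4\int\|v\|^2d\nu+4M^2n\log M. \tag{9}
$$

**Lemma 2.** *Let $\nu$ be a probability measure on $(t,w,\omega)$ with $|t|\le T$, and let $F=\log\int L(t)\,d\nu$. Then $\mathbb EF\ge-Cn$ and $\operatorname{Var}F\le Cn$.*

*Proof.* The residual $v$ in (7) satisfies $\mathbb E\|v\|^4\le Cn^2$. Jensen's inequality gives the first claim.

Given $u$, the residual is a linear function of standard Gaussian variables with bounded operator norm. The gradient of $F$ in these variables thus has norm at most $C\langle\|v\|\rangle$. The gradient in $u$ has norm at most $C\langle\|v\|\rangle(\|\xi\|+\|G|_V\|)$.

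Since $D=O(n)$, we have $\mathbb E(\|\xi\|+\|G|_V\|)^4\le Cn^2$. By (9), the two gradients have second moments $O(n)$ and $O(n^2)$. Now apply the Poincaré inequality on the product space. Its constants are $1$ for the Gaussian factor and $1/(D-1)$ for the sphere. ∎

**Perturbing residuals.** For every $K$ there is $C$ such that, for $\eta\le1$,

$$
\|v-v'\|\le\eta\sqrt n\quad\Longrightarrow\quad\phi_\omega(v)\le e^{C\eta n}\phi_\omega(v')+e^{-Kn}. \tag{10}
$$

Indeed, if $\phi_\omega(v)>e^{-Kn}$, then $\|v\|\le C\sqrt n$, and so $\|v'\|^2-\|v\|^2\le C\eta n$.

Suppose that an integral of $\phi_\omega(v)$ against a measure of mass at most one exceeds $2e^{-Kn}$. By (10), changing its residuals by $O(\eta\sqrt n)$ lowers its logarithm by at most $O(\eta n)$, for fixed $\eta$ and large $n$. By Lemma 2, one constant $K$ serves for all uses below.

The next lemma says that, for every prior, a longer response vector has a smaller marginal likelihood. Its proof uses Gaussian integration by parts in a single row, as in the cavity method (Talagrand, 2011).

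**Lemma 3.** *Let $\nu$ be a probability measure on $(w,\omega)$, and put $F(\ell)=\log\int\phi_\omega(\ell\mathbf e_1-Gw)\,d\nu$. If $\sqrt{18}M^5\le\ell'\le\ell\le T\sqrt n$, then $\operatorname{Var}F(\ell)\le Cn$ and*

$$
\mathbb EF(\ell')-\mathbb EF(\ell)\ge c_M(\ell^2-\ell'^2),\qquad c_M=1/(36M^6).
$$

*Proof.* The variance bound follows from (9) and the Gaussian Poincaré inequality.

Let $g$ be the first row of $G$, and put $U=(\ell-g^Tw)/\omega^2$. Then $F'(\ell)=-\langle U\rangle$ and $\nabla_gF=\langle Uw\rangle$. Also,

$$
\operatorname{tr}\nabla_g^2F=-\langle\|w\|^2/\omega^2\rangle+\big\langle\|Uw-\langle Uw\rangle\|^2\big\rangle\ge-M^4 .
$$

Integration by parts gives $\mathbb E[g^T\nabla_gF]\ge-M^4$. Substituting $g^Tw=\ell-\omega^2U$, we obtain

$$
\ell\,\mathbb E\langle U\rangle\ge M^{-2}\,\mathbb E\langle U^2\rangle-M^4 .
$$

A second integration by parts gives

$$
\mathbb E\langle g^Tw\rangle=\mathbb E\big\langle U\,w^T(w-\langle w\rangle)\big\rangle\le2M^2\,\mathbb E\langle|U|\rangle .
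$$

Hence $\ell=\mathbb E\langle\omega^2U+g^Tw\rangle\le3M^2\,\mathbb E\langle|U|\rangle$, and so $\mathbb E\langle U^2\rangle\ge\ell^2/(9M^4)$. It follows that

$$
-\mathbb EF'(\ell)\ge\frac{\ell}{9M^6}-\frac{M^4}\ell\ge\frac\ell{18M^6}
$$

for $\ell^2\ge18M^{10}$. Integrating in $\ell$ proves the claim. ∎

The following lemma contains the symmetry argument and produces the exact constant.

**Lemma 4.** *Fix $t,t'\in[-T,T]$ with $|m_{t'}|\le|m_t|$ and $\Gamma=\Phi(t)-\Phi(t')>0$. For probability measures $\nu$ on $(w,\omega)$, put $Z(t)=\int L(t)\,d\nu$. Then*

$$
\log Z(t')\ge\log Z(t)+c_M\Gamma n-o_P(n).
$$

*Proof.* Put $f_n=n^{-1}\mathbb E\log Z(t)$ and fix a small $\eta>0$. Call a random variable *large* if it exceeds $\exp(n(f_n-C\eta))$ with probability bounded away from zero as $n\to\infty$. The constant $C$ must not depend on $\eta$, although the probability may. By Lemma 2, $Z(t)$ is large.

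Largeness is preserved by equality in distribution. By (10), it is also preserved when residuals change by $O(\eta\sqrt n)$ on an event of probability tending to one. If a sum of a fixed number of non-negative terms is large, then so is one of its terms, chosen deterministically for each $n$.

**Step 1: fix the component along $u$.** Cover the range $[-M,M]$ of $u^Tw$ by finitely many intervals of radius $\eta$. Let $v(t,m)=\epsilon+tx+(R-m)\xi$. For one of the centers $m$,

$$
\int_{|u^Tw-m|\le\eta}\phi_\omega\big(v(t,m)-Hw\big)\,d\nu
$$

is large. The vector $v(t,m)$ is independent of $(u,H)$, and $\|v(t,m)\|/\sqrt n=\ell+o_P(1)$ with $\ell=\ell(t,m)$. The law of $(u,H)$ is invariant under left rotations of $H$. Hence

$$
\int_{|u^Tw-m|\le\eta}\phi_\omega\big(\ell\sqrt n\,\mathbf e_1-Hw\big)\,d\nu \tag{11}
$$

is large.

**Step 2: identify the symmetry.** Let $h$ be the first row of $H$, and let $H'$ consist of the other rows. The space $\mathcal N=V\cap\ker H'$ contains $u$ and almost surely has dimension $D-n+1$.

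The joint law of $(u,H')$ is invariant under orthogonal maps of $V$, and those acting only on $\mathcal N$ leave $H'$ fixed. Given $H'$, the vector $u$ is therefore uniform on the unit sphere of $\mathcal N$. Given $(u,H')$, the row $h$ is standard normal on $u^\perp$. We can thus write

$$
h=h_0+\varrho\,u',
$$

where, given $H'$, the following three objects are independent:

- $h_0$, which is standard normal on $\mathcal N^\perp\subset\mathbb R^{d-1}$;
- $\varrho\ge0$, with $\varrho^2\sim\chi^2_{D-n}$, so that $\varrho/\sqrt n\to\sqrt\mu$ in probability;
- $(u,u')$, which is a uniformly distributed orthonormal pair in $\mathcal N$.

For real $m,p,\zeta$ define

$$
Y(m,p,\zeta)=\int_{\|(u^Tw,\,u'^Tw)-(m,p)\|\le2\eta}\phi_\omega\big((\zeta\sqrt n-h_0^Tw,\ -H'w)\big)\,d\nu .
$$

Rotating the pair $(u,u')$ within its span, or changing the sign of $h_0$, preserves the joint law. Hence **the law of $Y(m,p,\zeta)$ depends only on $m^2+p^2$ and $|\zeta|$.**

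Split (11) according to the value of $u'^Tw$, again using intervals of radius $\eta$. For some center $p\in[-M,M]$, the variable $Y(m,p,\ell-\sqrt\mu\,p)$ is large.

**Step 3: rotate.** Let $m'$ be the point of $[-|m|,|m|]$ nearest to $m_{t'}$, and put $\ell'=\ell(t',m')$. Since $|m_{t'}|\le|m_t|$, we have $|m'-m_{t'}|\le|m-m_t|$. By (5),

$$
\ell'^2+\mu m'^2\le\ell^2+\mu m^2-\Gamma. \tag{12}
$$

Put

$$
p'=\sqrt{p^2+m^2-m'^2},\qquad \zeta=|\ell-\sqrt\mu\,p|,\qquad \bar\ell=\zeta+\sqrt\mu\,p' .
$$

By Step 2, $Y(m',p',\zeta)$ is large. On its domain of integration, $\zeta\sqrt n-h_0^Tw$ differs from $\bar\ell\sqrt n-h^Tw$ by $O(\eta\sqrt n)$, with probability tending to one. So

$$
\int_{|u^Tw-m'|\le2\eta}\phi_\omega\big(\bar\ell\sqrt n\,\mathbf e_1-Hw\big)\,d\nu \tag{13}
$$

is large. Since $p'\ge|p|$, (12) gives

$$
\bar\ell^2\ge(\zeta+\sqrt\mu|p|)^2+\mu(m^2-m'^2)\ge\ell^2+\mu(m^2-m'^2)\ge\ell'^2+\Gamma .
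$$

**Step 4: shorten the response.** Condition on $u$. If the domain in (13) has positive mass, restrict $\nu$ to it, normalize, and map $w$ to $(I-uu^T)w$. The constants of Lemma 3 do not depend on the measure, and $\ell'\ge1$. That lemma therefore shows that replacing $\bar\ell$ by $\ell'$ multiplies (13) by at least $\exp(c_M\Gamma n-o_P(n))$.

Now reverse Step 1, with $(t',m')$ in place of $(t,m)$. This shows that $e^{-c_M\Gamma n}Z(t')$ is large. By the variance bound of Lemma 2,

$$
n^{-1}\mathbb E\log Z(t')\ge f_n+c_M\Gamma-C\eta-o(1).
$$

Since $\eta$ is arbitrary, a further application of Lemma 2 completes the proof. ∎

**Lemma 5.** *Let $\nu$ be a finite measure on $(\Delta,w,\omega)$ with $0\le\Delta\le T$. Each of the following holds with probability tending to one, for some $c>0$ not depending on $\nu$.*

*(a) If $\Delta\ge\Delta_0$ on the support of $\nu$, for a fixed $\Delta_0>0$, then*

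$$
\int L(r_0-\Delta)\,d\nu\le e^{-cn}\int L(r_0+\Delta)\,d\nu .
$$

*(b) In general,*

$$
\int L(r_0-\Delta)\,d\nu\le(1+e^{-cn})\int L(r_0+\Delta)\,d\nu .
$$

*Proof.* We work on the event $\|x\|\le2\sqrt n$, whose probability tends to one. Put $c_2=c_Mc_1$.

(a) Partition $[\Delta_0,T]$ into finitely many intervals of length at most $\eta$. Normalize $\nu$ on each interval of positive mass. By (10), replacing $\Delta$ by an endpoint changes the logarithms of both integrals by $O(\eta n)$. By (6) and Lemma 4, the logarithm of the ratio of the right integral to the left one is then at least $n(c_2\Delta_0-C\eta-o_P(1))$. Choose $\eta$ small and sum over the intervals.

(b) By (a), it suffices to treat a probability measure supported on $\Delta\le\Delta_0$, where we may choose $\Delta_0$. Put $\Delta_1=\min(1,c_2/(4M^2))$ and require $\Delta_0\le\Delta_1$.

Let $\mathcal D$ be the set on which $L(r_0-\Delta)>L(r_0+\Delta)$. The function $t\mapsto\log L(t)$ is quadratic, with second derivative in $[-4M^2n,0]$. On $\mathcal D$ its slope at $r_0$ is negative. Hence, on $\mathcal D$,

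$$
L(r_0-\Delta)\le e^{2M^2\Delta_1^2n}L(r_0-\Delta_1).
$$

Apply Lemma 4 with $t=r_0-\Delta_1$ and $t'=r_0$, as permitted by (6). Then use (10) to pass from $r_0$ to $r_0+\Delta$. This gives

$$
\int_{\mathcal D}L(r_0-\Delta)\,d\nu\le\exp\Big(n\big(2M^2\Delta_1^2-c_2\Delta_1+C\Delta_0+o_P(1)\big)\Big)\int L(r_0+\Delta)\,d\nu .
$$

For small $\Delta_0$, the exponent is at most $-cn$ with probability tending to one. Outside $\mathcal D$ we have $L(r_0-\Delta)\le L(r_0+\Delta)$. Adding the two parts proves (b). ∎

## References

Andrade, D. and Fukumizu, K. (2019). Disjunct support spike and slab priors for variable selection in regression under quasi-sparseness. arXiv:1908.09112.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics* 43.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv preprint.

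Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics* 45.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Analysis* 13.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association* 107.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

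Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* 42.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science* 29.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Zhou, X., Carbonetto, P. and Stephens, M. (2013). Polygenic modeling with Bayesian sparse linear mixed models. *PLoS Genetics* 9.
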